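\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\im}{\mathop{\mathrm{Im}}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\quad}
\newcommand{\pf}{\smallskip\noindent Proof:\ \ }
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\begin{center}
{\bf\Large An Edge Theorem up to a Universal Constant for\\[3pt]
Multivariable Systems with Fixed Leading Coefficient}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract:} We consider polytopes of polynomial matrices whose independent parameter blocks each enter one row or one column, and whose leading coefficient matrix is fixed and nonsingular. Interval matrices are a special case. We prove that the largest root modulus of such a family is at most $2+\sqrt3$ times the largest root modulus on its one-dimensional edges, whatever the size, the degree and the number of parameters. The constant cannot be lowered below $1+\sqrt2$, even if all faces of any fixed dimension are tested. For vertices there is no such constant. Versions for other stability regions and for transfer matrices are also given.

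\section{Introduction}

Two theorems underlie parametric robustness analysis. By Kharitonov's theorem \cite{Khar}, four polynomials decide the Hurwitz stability of a real interval polynomial. By the Edge Theorem of Bartlett, Hollot and Huang \cite{BHH}, the one-dimensional edges decide the stability of a polytope of polynomials. In both, the dimension of the testing set stays the same however large the system is. This feature is lost when the coefficients depend multiaffinely on the parameters, as they do in a determinant. There may then be an isolated unstable point inside the parameter box \cite{AHK}.

For interval matrices, the vertex test of Bialas \cite{Bialas} was refuted by Barmish and Hollot \cite{BH}, and the edge test by Barmish, Fu and Saleh \cite{BFS}. The exact reductions that followed use faces of growing dimension. Cobb and DeMarco \cite{CD} showed that general polytopes of $n\times n$ matrices require faces of dimension $2n-4$. Kokame and Mori \cite{KM} treated interval polynomial matrices. For $n\times n$ matrices with independent polytopic entries, Wang, Wang, Zhang and Yu \cite{WWZY} obtained a testing set made of $n$-dimensional faces; see also \cite{Wang}. These results leave open how much the edges themselves say about a large system. The Mapping Theorem \cite{ZD} locates the roots from the vertices, but only up to a factor proportional to the order of the system. We know of no earlier bound for edges that is independent of the order.

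We answer this question for the families
\begin{equation}\label{model}
\begin{array}{l}
{\cal F}(s)=\{A(s,x):\ x\in P=P_1\times\dots\times P_N\},\\[3pt]
A(s,x)=A_0(s)+A_1(s,x_1)+\dots+A_N(s,x_N).
\end{array}
\end{equation}
Here each $P_l$ is a convex polytope, and the $A_l$ are $n\times n$ polynomial matrices with real or complex coefficients. For $l\ge1$, the matrix $A_l$ is affine in $x_l$ and vanishes outside one row or one column, which depends only on $l$. The families of \cite{WWZY} are obtained by taking one polytope for each entry.

Our main result (Theorem 2) assumes that the leading coefficient matrix is fixed and nonsingular. It states that
\begin{quote}
\emph{if the roots on all one-dimensional edges lie in a closed disc of radius $R$, then the roots of the whole family lie in the concentric disc of radius $(2+\sqrt3)R$.}
\end{quote}
Norm and passivity bounds extend from the vertices to the whole family at the same cost in radius (Theorem 3). For an arbitrary stability region, and with no assumption on the leading coefficient, a complex gain margin of $2+\sqrt3$ on the edges guarantees robust stability (Theorem 4). Examples show that a constant loss is unavoidable, and that the main result fails without either of its two structural assumptions.

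The proof writes the determinant as a complex weighted sum over the vertices, that is, as a partition function. We borrow from Barvinok \cite{Bar1,Bar2} the plan of summing out one coordinate at a time while bounding the angle between the partial sums. His criteria, including the recent \cite{Bar3}, require a decomposition into interactions of bounded order whose sizes have a small sum at each coordinate. Stability of the edges gives bounds of a different kind, in the supremum norm. We show that these bounds persist for complex parameter values (Lemma 2), and that the induction closes when the coordinates are frozen at complex values (Lemmas 3 and 4).

\section{Preliminaries}

Throughout, $\Delta$ is the open unit disc, and
$$
r=2-\sqrt3=\frac1{2+\sqrt3},\qquad U=\{w\in\mathbb C:\ |w|\le\sqrt3\},\qquad V=\{-1,1\}^N .
$$

\head{Definition 1} The roots of a square polynomial matrix are the zeros of its determinant. The matrix is $D$-stable if all its roots lie in the set $D\subset\mathbb C$. A family is robustly $D$-stable if all its members are $D$-stable.

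\head{Definition 2} $P^{(k)}$ is the union of the faces of $P$ of dimension at most $k$, and ${\cal F}_k(s)=\{A(s,x):x\in P^{(k)}\}$. Thus $P^{(0)}$ is the vertex set, and on $P^{(1)}$ one block $x_l$ runs along an edge of $P_l$ while all the others stay at vertices. The suprema of the root moduli over ${\cal F}(s)$ and ${\cal F}_k(s)$ are denoted by $\rho$ and $\rho_k$.

\head{Definition 3} ${\cal F}(s)$ has a \emph{fixed leading coefficient} if there are integers $d_1,\dots,d_n\ge0$, not all zero, and a nonsingular matrix $L$ such that
$$
\lim_{s\to\infty}A(s,x)\diag(s^{-d_1},\dots,s^{-d_n})=L\qquad\mbox{for all }x\in P .
$$
This holds, for example, if all members are monic of the same positive degree.

\head{Definition 4} A function $\varphi:\Delta\times P\to\mathbb C$ is \emph{graded} if it is holomorphic in $z\in\Delta$, multiaffine in $x$ (affine in each block $x_l$), and for every $k\ge0$ its Taylor coefficient of $z^k$ is a polynomial in $x$ of total degree at most $k$.

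\medskip
In particular $\varphi(0,x)$ is a constant. If $P=[-1,1]^N$, the graded functions are those of the form
\begin{equation}\label{expansion}
\varphi(z,w)=\sum_{S\subset\{1,\dots,N\}}\varphi_S(z)\prod_{l\in S}w_l,\qquad \varphi_S(z)=O(z^{|S|})\ \mbox{ as }z\to0,
\end{equation}
with $\varphi_S$ holomorphic in $\Delta$. This formula defines $\varphi(z,w)$ for all $w\in\mathbb C^N$.

\head{Definition 5} Put $\pi_w(v)=\prod_l\frac{1+v_lw_l}{2}$ for $v\in V$. The \emph{interpolant} of a function $g$ on $V$ is $\sum_{v\in V}\pi_w(v)g(v)$. It is the only multiaffine polynomial in $w$ that agrees with $g$ on $V$. For $w\in[-1,1]^N$ the weights $\pi_w(v)$ are nonnegative and sum to one.

\head{Lemma 1} Suppose $p$ and $q$ are graded on $\Delta\times[-1,1]^N$, $p(0,\cdot)=1$, and $p$ has no zero on $\Delta\times V$. Then the interpolants of $\log p(z,v)$ (the branch vanishing at $z=0$) and of $q(z,v)/p(z,v)$ are graded.

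\pf Both functions are holomorphic in $\Delta$ for each $v$. The power series in $z$ whose $k$th coefficient is a polynomial in $v$ of degree at most $k$ form an algebra. Since $p-1$ has no constant term, expansion in powers of $p-1$ shows that $\log p$ and $q/p$ belong to this algebra. The interpolant of a polynomial is obtained by substituting $v_l^2=1$ repeatedly, which does not raise the degree. \done

\medskip
The next proof uses Bernstein's substitution of a Joukowski map into a polynomial, in the form familiar from pluripotential theory \cite{Lundin}.

\head{Lemma 2} Suppose $\varphi$ is graded on $\Delta\times[-1,1]^N$. Let $|z|\le r$ and $w\in U^N$.

(a) If $\re\varphi\ge0$ on $\Delta\times V$, then $\re\varphi(z,w)\ge0$.

(b) If $|\im\varphi|\le\pi/2$ on $\Delta\times V$ and $\varphi/z$ is also graded, then $|\im\varphi(z,w)|\le\pi/6$.

\pf By continuity we may assume $z=\tau r$ with $|\tau|<1$. Put
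$$
a_l=\frac{\re w_l}{2}+i\,\frac{\im w_l}{\sqrt3},\qquad
w_l(\zeta)=\frac12\Big(\frac{a_l}{\zeta}+\bar a_l\zeta\Big),\qquad
\Phi(\zeta)=\varphi(\tau\zeta,w(\zeta)).
$$
Since $1/r+r=4$ and $1/r-r=2\sqrt3$, we have $w(r)=w$ and $\Phi(r)=\varphi(z,w)$. By (\ref{expansion}) the singularity of $\Phi$ at $0$ is removable, so $\Phi$ is holomorphic near the closed unit disc.

For $|\zeta|=1$ we have $w_l(\zeta)=\re(\bar a_l\zeta)\in[-1,1]$, because $|a_l|\le1$. Hence $\Phi(\zeta)$ is a convex combination of values of $\varphi$ on $\Delta\times V$. Part (a) follows from the minimum principle for $\re\Phi$.

In (b), the extra factor $z$ gives $\Phi(0)=0$, and the maximum principle gives $|\im\Phi|<\pi/2$ in $\Delta$. So $\tanh(\Phi/2)$ maps $\Delta$ into itself and fixes $0$. By the Schwarz lemma, $t=\tanh(\Phi(r)/2)$ satisfies $|t|\le r$. Therefore
$$
|\im\Phi(r)|=\Big|\arg\frac{1+t}{1-t}\Big|=\arctan\frac{2|\im t|}{1-|t|^2}\le\arctan\frac{2r}{1-r^2}=\frac\pi6 .
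$$
\done

\head{Lemma 3} Suppose $\psi$ is holomorphic near $U$ and $\re\psi\ge0$ on $U$. Let $a,b\in\mathbb C$ satisfy $|a+b|\ge\frac{\sqrt3}{2}(|a|+|b|)>0$. Then
\begin{equation}\label{twopoint}
\re\frac{a\psi(1)+b\psi(-1)}{a+b}\ge0 .
\end{equation}

\pf Put $u=(a-b)/(a+b)$. Then $|1+u|+|1-u|\le4/\sqrt3$. This describes an ellipse with foci $\pm1$, namely
\begin{equation}\label{ellipse}
(\re u)^2+4(\im u)^2\le\tfrac43 .
\end{equation}
By the Schwarz integral formula, $\psi$ is an imaginary constant plus an integral, with nonnegative weight, of the functions $(1+\xi w)/(1-\xi w)$ with $\xi=e^{i\theta}/\sqrt3$. It suffices to check (\ref{twopoint}) for these functions. For them the quotient in (\ref{twopoint}) equals $(1+\xi^2+2u\xi)/(1-\xi^2)$. Its real part, multiplied by $|1-\xi^2|^2$, is
$$
1-|\xi|^4+2\re\big[u(\xi-|\xi|^2\bar\xi)\big]
=\frac89+\frac{4}{3\sqrt3}\big(\cos\theta\,\re u-2\sin\theta\,\im u\big).
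$$
By (\ref{ellipse}) and the Cauchy--Schwarz inequality, this is at least $\frac89-\frac4{3\sqrt3}\cdot\frac2{\sqrt3}=0$. \done

\head{Lemma 4} Suppose $f$ is a multiaffine polynomial on $\mathbb C^N$ with
$$
\Big|\im\frac{\partial f}{\partial w_l}\Big|\le\frac\pi6\quad\mbox{on }U^N,\qquad l=1,\dots,N .
$$
Let $x\in[-1,1]^N$. Then $Z=\sum_{v\in V}\pi_x(v)e^{f(v)}$ is nonzero. Moreover, for every multiaffine polynomial $G$ with $\re G\ge0$ on $U^N$,
\begin{equation}\label{positive}
\re\Big(\frac1Z\sum_{v\in V}\pi_x(v)e^{f(v)}G(v)\Big)\ge0 .
\end{equation}

\pf We prove both statements together by induction on $N$. They are trivial for $N=0$. For $N\ge1$ write $x=(x',x_N)$, $v=(v',v_N)$, and define the entire functions
$$
Z(t)=\sum_{v'}\pi_{x'}(v')e^{f(v',t)},\qquad
Y(t)=\sum_{v'}\pi_{x'}(v')e^{f(v',t)}G(v',t).
$$
For every complex $t\in U$, the polynomials $f(\cdot,t)$ and $G(\cdot,t)$ satisfy the hypotheses in $N-1$ variables. Hence $Z(t)\ne0$ on $U$, and $\psi=Y/Z$ is holomorphic near $U$ with $\re\psi\ge0$ on $U$.

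The derivative $h=\partial f/\partial w_N$ is a multiaffine polynomial in the first $N-1$ variables, and
$$
\frac{Z'(t)}{Z(t)}=\frac1{Z(t)}\sum_{v'}\pi_{x'}(v')e^{f(v',t)}h(v').
$$
The induction hypothesis (\ref{positive}), applied to the polynomials $\pi/6\pm ih$, gives $|\im(Z'/Z)|\le\pi/6$ on $U$. Integrating over $[-1,1]$, we find that the angle between $Z(1)$ and $Z(-1)$ is at most $\pi/3$. Put
$$
a=\frac{1+x_N}{2}Z(1),\qquad b=\frac{1-x_N}{2}Z(-1).
$$
Projection onto the bisector of that angle gives $|a+b|\ge\cos(\pi/6)(|a|+|b|)>0$. The sum $Z$ in the statement equals $a+b$, so it is nonzero. The quotient in (\ref{positive}) equals $(a\psi(1)+b\psi(-1))/(a+b)$, and Lemma 3 completes the induction. \done

\medskip
Call $x\in P$ \emph{reduced} if every $x_l$ is a vertex of $P_l$ or lies on an edge of $P_l$. The last lemma is the argument of \cite{BHH}, applied block by block as in \cite{WWZY}.

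\head{Lemma 5} (a) Suppose $p$ is graded and $p(0,\cdot)\ne0$. If $p$ has a zero $(z,x)$ with $|z|\le r$ and $x\in P$, then it has such a zero with $x$ reduced.

(b) Suppose $g,h:P\to\mathbb C$ are multiaffine and $h$ has no zero. Then $\re(g/h)$ attains its minimum at a reduced point.

\pf Let $x_l$ lie in the relative interior of a face of $P_l$ of dimension at least two. Let $\Pi$ be a plane through $x_l$ in the affine hull of that face. For a real-affine map $\Pi\to\mathbb C$ vanishing at $x_l$, there are two alternatives:
\begin{itemize}
\item[(i)] it vanishes on a line through $x_l$, and hence at a point of a face of lower dimension;
\item[(ii)] it is bijective, and hence every sufficiently close affine map has a zero in $\Pi\cap P_l$.
\end{itemize}

For (a), choose a zero with least $|z|$, which exists by compactness. Then $z\ne0$. For this $z$, choose a zero $x$ lying in a face of $P$ of least dimension. If $x$ is not reduced, apply the alternatives to $p$ as a function of a suitable block $x_l$. Case (i) contradicts the choice of $x$. In case (ii), $p((1-\delta)z,\cdot)$ has a zero in $P$ for small $\delta>0$, which contradicts the choice of $z$.

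For (b), choose a minimizer $x$ in a face of least dimension, and put $\tau=g(x)/h(x)$. If $x$ is not reduced, apply the alternatives to $g-\tau h$. Case (i) contradicts the choice of the face. In case (ii), $g/h$ takes the value $\tau-\delta$ for small $\delta>0$, which contradicts minimality. \done

\section{Main Results}

\head{Theorem 1} Suppose $p$ is graded on $\Delta\times P$ and has no zero on $\Delta\times P^{(1)}$.

(a) Then $p(z,x)\ne0$ for all $|z|\le r$ and all $x\in P$.

(b) If $q$ is graded and $\re(q/p)\ge0$ on $\Delta\times P^{(0)}$, then $\re(q/p)\ge0$ for all $|z|\le r$ and all $x\in P$.

\pf The constant $p(0,\cdot)$ is nonzero, and after dividing $p$ and $q$ by it we may assume that it is $1$. Every reduced point lies in a face of $P$ that is an affine copy of a cube. The vertices and edges of this face are vertices and edges of $P$, and graded functions restrict to graded functions on it. By Lemma 5, it therefore suffices to treat $P=[-1,1]^N$.

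Let $f(z,w)$ be the interpolant of $\log p(z,v)$, and put $h_l=\partial f/\partial w_l$. By Lemma 1, $f$ is graded. By (\ref{expansion}), so are $h_l$ and $h_l/z$.

Let $v^+,v^-\in V$ differ only in the $l$th coordinate, with $v_l^\pm=\pm1$. On the edge joining them, $p(z,\cdot)$ traces the segment from $p(z,v^-)$ to $p(z,v^+)$. This segment avoids $0$, so
$$
e^{2h_l(z,v^\pm)}=\frac{p(z,v^+)}{p(z,v^-)}\notin(-\infty,0]\qquad\mbox{for all }z\in\Delta .
$$
Since $h_l$ vanishes at $z=0$, continuity gives $|\im h_l|<\pi/2$ on $\Delta\times V$.

Now fix $z$ with $|z|\le r$. By Lemma 2(b), $|\im h_l(z,\cdot)|\le\pi/6$ on $U^N$, so Lemma 4 applies to $f(z,\cdot)$. As $p$ is multiaffine,
$$
p(z,x)=\sum_{v\in V}\pi_x(v)p(z,v)=\sum_{v\in V}\pi_x(v)e^{f(z,v)}\ne0 .
$$
This proves (a).

For (b), let $G(z,w)$ be the interpolant of $q(z,v)/p(z,v)$. By Lemmas 1 and 2(a), $\re G(z,\cdot)\ge0$ on $U^N$. Since
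$$
q(z,x)=\sum_{v\in V}\pi_x(v)e^{f(z,v)}G(z,v),
$$
the claim is (\ref{positive}). \done

\head{Theorem 2} Suppose the family (\ref{model}) has a fixed leading coefficient. Then
\begin{equation}\label{main}
\rho_1\le\rho\le(2+\sqrt3)\,\rho_1 .
\end{equation}
More generally, let $K\subset\mathbb C$ be a compact connected set with more than one point and with connected complement. Let $\Psi$ map the complement of $K$ conformally onto $\{|w|>1\}$, with $\Psi(\infty)=\infty$. If ${\cal F}_1(s)$ is robustly $K$-stable, then ${\cal F}(s)$ is robustly $D$-stable for
$$
D=K\cup\{s\notin K:\ |\Psi(s)|<2+\sqrt3\}.
$$

\pf Fix $c\in K$. The $j$th column of $A$ has degree at most $d_j$, so
$$
\hat A(y,x)=A(c+1/y,x)\diag(y^{d_1},\dots,y^{d_n})
$$
is a polynomial matrix in $y$, and $\hat A(0,x)=L$. Put $s(z)=\Psi^{-1}(1/z)$. The function $y(z)=1/(s(z)-c)$ is holomorphic in $\Delta$ and vanishes only at $0$. Define
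$$
p(z,x)=\det\hat A(y(z),x).
$$

Each block $x_l$ enters only one row or one column, so $p$ is multiaffine. In each entry of $\hat A(y(z),x)$, the constant Taylor coefficient is independent of $x$, and the other coefficients are affine in $x$. Hence the coefficient of $z^k$ in any product of entries has degree at most $k$ in $x$. Thus $p$ is graded, and so is every minor of $\hat A(y(z),x)$.

We have $p(0,x)=\det L\ne0$. For $z\ne0$, $p(z,x)$ vanishes exactly when $s(z)$ is a root of $A(\cdot,x)$. So $p$ has no zero on $\Delta\times P^{(1)}$. By Theorem 1(a), no member of ${\cal F}(s)$ has a root $s\notin K$ with $|\Psi(s)|\ge1/r$.

To obtain (\ref{main}), take $K=\{|s|\le R\}$ and $\Psi(s)=s/R$, and let $R$ decrease to $\rho_1$. \done

\head{Remark:} If $K$ is a disc, then $D$ is the concentric open disc with $2+\sqrt3$ times the radius. If $K$ is a segment, then $D$ is the open ellipse with foci at its ends and with major axis twice as long as $K$.

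\medskip
Part (b) of Theorem 1 gives a robust performance result.

\head{Theorem 3} Suppose the family (\ref{model}) has a fixed leading coefficient, and let $R>0$, $R\ge\rho_1$. Let $C(s)$ be a fixed polynomial matrix with $n$ columns, the $j$th of degree at most $d_j$. Put $T(s,x)=C(s)A(s,x)^{-1}$. If a closed convex set $W$ contains $T(s,v)$ for all vertices $v$ of $P$ and all $|s|>R$, then
$$
T(s,x)\in W\qquad\mbox{for all }x\in P\mbox{ and all }|s|\ge(2+\sqrt3)R .
$$

\pf Use the preceding proof with $K=\{|s|\le R\}$ and $c=0$, so that $s=R/z$ and $y=z/R$. The matrix $\hat C(y)=C(1/y)\diag(y^{d_1},\dots,y^{d_n})$ is polynomial in $y$. We have $T=Q/p$, where $Q=\hat C\,\mathrm{adj}\,\hat A$ has graded entries.

The set $W$ is an intersection of half-spaces $\{X:\re\ell(X)\ge\gamma\}$, with $\ell$ complex linear and $\gamma$ real. For each of them, $q=\ell(Q)-\gamma p$ is graded, and $\re(q/p)\ge0$ on $\Delta\times P^{(0)}$ (at $z=0$ by continuity). Apply Theorem 1(b). \done

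\medskip
Taking for $W$ a ball in any norm gives a gain bound. For square $T$, taking $W=\{X:X+X^*\ge0\}$ gives a passivity bound. In neither case is $W$ enlarged.

The next theorem applies to every region, the left half plane included, and allows uncertain leading coefficients. The margin is now placed on the gain of the perturbation.

\head{Theorem 4} Let ${\cal F}(s)$ be any family (\ref{model}), let $D\subset\mathbb C$ be any set, and let $B(s)$ be a fixed nominal $n\times n$ polynomial matrix. Suppose $B+\kappa(A-B)$ is $D$-stable for every $A\in{\cal F}_1(s)$ and every complex $\kappa$ with $|\kappa|<2+\sqrt3$. Then ${\cal F}(s)$ is robustly $D$-stable.

\pf Fix $s\notin D$ and put
$$
p(z,x)=\det\Big(B(s)+\frac zr\big(A(s,x)-B(s)\big)\Big).
$$
As in the proof of Theorem 2, $p$ is graded. By hypothesis it has no zero on $\Delta\times P^{(1)}$. Theorem 1(a) gives $\det A(s,x)=p(r,x)\ne0$ for all $x\in P$. \done

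\section{Interval Model}

We now turn to the setting of the counterexamples in \cite{BH,BFS}, the real interval matrix
$$
{\cal M}=\{M=(m_{jk})_{n\times n}:\ \underline m_{jk}\le m_{jk}\le\overline m_{jk}\}.
$$
The family $\{sI-M:M\in{\cal M}\}$ has the form (\ref{model}), with fixed leading coefficient $I$. Here $\rho$ is the largest spectral radius in $\cal M$, and $\rho_0$ is the largest among the vertex matrices. The number $\rho_1$ is the largest among the matrices with at most one entry strictly inside its interval.

\head{Theorem 5} Let $\cal M$ be an $n\times n$ interval matrix.

(a) $\rho\le(2+\sqrt3)\rho_1$. In particular, $\cal M$ is Schur stable if $\rho_1<2-\sqrt3$.

(b) Let $R>0$, $R\ge\rho_1$. Suppose that, in some norm, $\|(I-zM)^{-1}\|\le\gamma$ for all vertex matrices $M$ and all $|z|<1/R$. Then
$$
\|M^k\|\le\gamma\,\big((2+\sqrt3)R\big)^k\qquad\mbox{for all }M\in{\cal M},\ k\ge0 .
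$$

\pf Part (a) is Theorem 2. For (b), Theorem 3 with $C(s)=sI$ gives $\|(I-zM)^{-1}\|\le\gamma$ for all $M\in{\cal M}$ and $|z|\le r/R$. Apply Cauchy's estimate to $(I-zM)^{-1}=\sum_kz^kM^k$. \done

\head{Remark:} For vertices, the best factor is asymptotic to $2n/\pi$, as the following classical argument shows. If $|s|>\rho_0/\sin\frac\pi{2n}$, then at each vertex $s^{-n}\det(sI-M)$ is a product of $n$ nonzero factors with arguments less than $\frac\pi{2n}$ in modulus. So it has positive real part. By the Mapping Theorem the same is true throughout $\cal M$, whence $\rho\le\rho_0/\sin\frac\pi{2n}$.

Conversely, the companion matrices of $(s-1)^n$ and $(s+1)^n$ differ by a rank one matrix with nonzero trace. A real similarity turns the segment between them into an interval matrix with a single uncertain diagonal entry. It has $\rho_0=1$, and its midpoint has the eigenvalue $i\cot\frac\pi{2n}$. Thus one is the least face dimension that gives a bound independent of $n$.

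\section{Examples}

\head{Example 1} (A constant loss is unavoidable.) Let $n=N+1$, let $e$ be the column of $N$ ones, and put $q_j=s^2+2x_js+1$ with $x_j\in[-1,1]$. Consider the interval polynomial matrix
$$
A(s,x)=\begin{pmatrix}\diag(q_1,\dots,q_N)&(s-1)^2e\\[3pt] \frac1N(s+1)^2e^T&2(s^2+1)\end{pmatrix}.
$$
The coefficient of $s^2$ is fixed and has determinant $1$. We claim that
\begin{equation}\label{lower}
\rho=1+\sqrt2,\qquad \rho_k\le\sqrt{k/N}+\sqrt{1+k/N}\quad(0\le k\le N).
\end{equation}

Let $|s|>1$ and put $J=(s+1/s)/2$. Then $J\notin[-1,1]$, and $q_j=2s(J+x_j)\ne0$. The Schur complement of the diagonal block is $2s\big(2J+\frac1N\sum_j\frac{1-J^2}{J+x_j}\big)$. Hence $s$ is a root if and only if
\begin{equation}\label{secular}
\sum_{j=1}^N\Big(J+x_j+\frac{1-x_j^2}{J+x_j}\Big)=0 .
\end{equation}
For real $J$ every summand has the sign of $J$. So a root has $\im J\ne0$, and the imaginary part of (\ref{secular}) gives
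\begin{equation}\label{imag}
\sum_{j=1}^N\frac{1-x_j^2}{|J+x_j|^2}=N .
\end{equation}
Write $J=\alpha\cos\theta+i\beta\sin\theta$, where $\theta=\arg s$, $\beta=(|s|-1/|s|)/2$ and $\alpha=\sqrt{1+\beta^2}$. Then
$$
|J+x_j|^2-\beta^2(1-x_j^2)=(\cos\theta+\alpha x_j)^2\ge0 ,
$$
so each term of (\ref{imag}) is at most $\beta^{-2}$. On $P^{(k)}$ at most $k$ terms are nonzero, and therefore $\beta^2\le k/N$. Since $|s|=\alpha+\beta$, this proves the bound on $\rho_k$, and $k=N$ gives $\rho\le1+\sqrt2$. At $x=0$ equation (\ref{secular}) holds for $J=i$, that is, for $s=i(1+\sqrt2)$. This proves (\ref{lower}).

Letting $N\to\infty$, we see that the constant in (\ref{main}) cannot be less than $1+\sqrt2$. The same is true if $\rho_1$ is replaced by $\rho_k$ for any fixed $k$, or even for $k=o(n)$.

\head{Example 2} (Constant degree cannot replace a fixed leading coefficient.) Let $n\ge2$ and $x\in[-1,1]^n$. Let row $j$ of $A(s,x)$ have $s+x_j$ on the diagonal, $(1+x_j)(s+1)$ in column $j+1$ modulo $n$, and zeros elsewhere. Multiply the $(n,1)$ entry by $(-1)^{n-1}$. Then
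$$
\det A(s,x)=\prod_j(s+x_j)+(s+1)^n\prod_j(1+x_j),
$$
which has degree $n$ for every $x$.

On an edge, either some $x_j$ equals $-1$, and the roots are $-x_1,\dots,-x_n$, or $n-1$ of the parameters equal $1$. In the latter case the determinant is
$$
(s+1)^{n-1}\big[(s+t)+2^{n-1}(1+t)(s+1)\big],\qquad t\in[-1,1].
$$
In both cases all roots lie in $[-1,1]$, so $\rho_1\le1$. At $x=0$ the determinant $s^n+(s+1)^n$ vanishes at $1/(e^{i\pi/n}-1)$, so $\rho\ge n/\pi$.

\head{Example 3} (The row or column condition cannot be dropped.) For $x\in[-1,1]^2$, let $M$ be the $4\times4$ matrix whose only nonzero entries are
$$
m_{12}=1+x_1,\quad m_{23}=1-x_1,\quad m_{34}=1+x_2,\quad m_{41}=1-x_2 .
$$
Each parameter enters two rows and two columns. We have $\det(sI-M)=s^4-(1-x_1^2)(1-x_2^2)$, so $\rho_1=0$ and $\rho=1$.

\section{Conclusions}

For the families (\ref{model}) with fixed leading coefficient, one-dimensional edges determine the largest root modulus up to a universal factor. Vertices can lose a factor proportional to the order of the system, and faces of dimension $o(n)$ can still lose a constant factor. The best constant for edges lies between $1+\sqrt2$ and $2+\sqrt3$; we have not determined it. Like the exact reductions, our theorems lower the dimension of the testing set, while the number of its pieces remains exponential in general.

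\begin{thebibliography}{99}

\bibitem{Khar} V. L. Kharitonov, Asymptotic stability of an equilibrium position of a family of systems of linear differential equations, \emph{Differentsial'nye Uravneniya} 14 (1978), 2086--2088.

\bibitem{BHH} A. C. Bartlett, C. V. Hollot and L. Huang, Root locations of an entire polytope of polynomials: it suffices to check the edges, \emph{Math. Control Signals Systems} 1 (1988), 61--71.

\bibitem{AHK} J. Ackermann, H. Z. Hu and D. Kaesbauer, Robustness analysis: a case study, \emph{IEEE Trans. Automat. Control} 35 (1990), 352--356.

\bibitem{Bialas} S. Bialas, A necessary and sufficient condition for the stability of interval matrices, \emph{Int. J. Control} 37 (1983), 717--722.

\bibitem{BH} B. R. Barmish and C. V. Hollot, Counter-example to a recent result on the stability of interval matrices by S. Bialas, \emph{Int. J. Control} 39 (1984), 1103--1104.

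\bibitem{BFS} B. R. Barmish, M. Fu and S. Saleh, Stability of a polytope of matrices: counterexamples, \emph{IEEE Trans. Automat. Control} 33 (1988), 569--572.

\bibitem{CD} J. D. Cobb and C. L. DeMarco, The minimal dimension of stable faces required to guarantee stability of a matrix polytope, \emph{IEEE Trans. Automat. Control} 34 (1989), 990--992.

\bibitem{KM} H. Kokame and T. Mori, A Kharitonov-like theorem for interval polynomial matrices, \emph{Systems Control Lett.} 16 (1991), 107--116.

\bibitem{WWZY} L. Wang, Z. Wang, L. Zhang and W. Yu, Edge theorem for multivariable systems, arXiv:math/0211014, 2002.

\bibitem{Wang} L. Wang, Improved results on robust stability of multivariable interval control systems, arXiv:math/0211010, 2002.

\bibitem{ZD} L. A. Zadeh and C. A. Desoer, \emph{Linear System Theory: The State Space Approach}, McGraw-Hill, 1963.

\bibitem{Bar1} A. Barvinok, Computing the partition function of a polynomial on the Boolean cube, arXiv:1503.07463, 2015.

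\bibitem{Bar2} A. Barvinok, On the zeros of partition functions with multi-spin interactions, arXiv:2406.04179, 2024.

\bibitem{Bar3} A. Barvinok, On the dependence of the zero-free region of a partition function on the external field, arXiv:2608.03687, 2026.

\bibitem{Lundin} M. Lundin, The extremal PSH for the complement of convex, symmetric subsets of $\mathbb R^N$, \emph{Michigan Math. J.} 32 (1985), 197--201.

\end{thebibliography}

\end{document}
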